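# Independent Units Reproduce the Large-N Long-Time Covariance of Random Linear Networks with Non-Negative Reciprocity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The distance of a neural population to criticality is often inferred by fitting its covariance spectrum to that of a random recurrent network. Undersampled independent units are known to give a similar spectrum, but with a different tail. We ask whether the resemblance can be made exact. For Gaussian linear networks with fixed stable coupling and non-negative reciprocity, we prove that it can. As the population grows, the long-time correlations are matched, with vanishing relative mean-square error, by the sample correlations of independent stationary processes with a computable power spectrum. A nonstationary variant also passes the time-shift control. For every reciprocity in $(-1,0)$ and sufficiently weak coupling, no population of conditionally independent, identically distributed units achieves such a match. Nor can such a population match the cross-spectrum of any of these networks at sufficiently high frequency.

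---

Whether the brain operates near an instability is increasingly studied through the covariance matrix of large recordings. The usual reference is the law that Hu and Sompolinsky (HS) derived for a linear network with random couplings [1]. Fitting this law, or measuring the dispersion of the covariances [2], returns an effective coupling that is often close to its critical value [3].

A long-standing objection is that non-interacting units can produce similar signatures, for example when they share latent inputs [4,5]. Calvo, Martorell, Roig and Muñoz [6], building on the theory of correlated Wishart matrices [7], showed that even shared inputs are unnecessary. Independent units with exponential autocorrelations, observed for a limited time, give a broad spectrum and a nearly critical fitted coupling. That spectrum decays as $\lambda^{-3/2}$, whereas the HS law for non-symmetric networks decays as $\lambda^{-5/3}$. A sufficiently precise fit might therefore seem able to separate the two explanations. The exponential is, however, only one choice. *Is there an autocorrelation for which independent units give exactly the network's spectrum?*

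Our answer has three parts. First, we characterize the orthogonally invariant covariance ensembles that conditionally independent, identically distributed units can reproduce. Second, we show that the long-time network covariance meets this criterion at all stable couplings if and only if the reciprocity is non-negative, and we compute the required power spectrum. Third, we show that high-frequency cross-spectra cannot be reproduced in this way.

Consider the linear rate model

$$\dot x=-Ax+\eta,\qquad A=I-gW,\tag{1}$$

with independent inputs $\eta_i$, $i=1,\dots,N$. The weights are centered Gaussians with $\overline{W_{ij}W_{kl}}=(\delta_{ik}\delta_{jl}+\gamma\,\delta_{il}\delta_{jk})/N$. The reciprocity $\gamma\in(-1,1]$ and the stable coupling $0<g<1/(1+\gamma)$ stay fixed as $N\to\infty$. Limits of random quantities are in probability. Up to constant factors, the long-time covariance and the covariance of a symmetric network with input correlation time $\tau_c$ are [1,6]

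$$C^\infty=A^{-1}A^{-T},\qquad C^{\tau_c}=[A(I+\tau_cA)]^{-1}\quad(\gamma=1).\tag{2}$$

To describe the competing explanation, represent each standardized time series by a unit vector $v_i$ in a real or complex Hilbert space. The measured correlations are then $\hat K_{ij}=\langle v_i,v_j\rangle$. We call $\hat K$ a *null model* if the $v_i$ are independent and identically distributed, conditionally on some common variables. This allows non-Gaussian and nonstationary activity and shared latent signals. It also allows time constants, delays or loadings drawn independently for each unit.

Let $K_{ij}=C_{ij}/\sqrt{C_{ii}C_{jj}}$. A sequence of null models *imitates* $C$ if the two ensembles can be coupled so that

$$\frac1N\sum_{i,j}|\hat K_{ij}-K_{ij}|^2\longrightarrow0.\tag{3}$$

Network correlations are of order $N^{-1/2}$, so (3) requires a vanishing *relative* error. It forces agreement of the limiting spectral law, the participation dimension and the dispersion estimator of [2].

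Let $\mu$ be the limiting spectral law of $C$, and let $G(z)=\int\mu(d\lambda)/(z-\lambda)$. Its $R$-transform is $R(u)=G^{-1}(u)-1/u=\sum_{n\ge1}\kappa_nu^{n-1}$, where the $\kappa_n$ are the free cumulants. A compactly supported law is called *free regular* [8] if

$$R(u)=\int\frac{m(dx)}{1-ux}\tag{4}$$

for a finite, compactly supported measure $m\ge0$ on $[0,\infty)$.

**Theorem 1.** *Let $C$ be a real positive-definite random matrix whose law is invariant under orthogonal conjugation. Suppose that its norm is bounded with probability tending to one, and that its spectral law converges to a deterministic $\mu$ of positive mean. Then $C$ has an imitation if and only if $\mu$ is free regular.*

The proof is in App. A. Sufficiency uses the classical compound Wishart matrices [7,9]

$$\hat C=\frac1N\sum_ka_k\,z_kz_k^T,\tag{5}$$

with weights $a_k\ge0$ and independent standard Gaussian vectors $z_k\in\mathbb R^N$. Necessity shows that no other null model reaches further. Our main result applies this criterion to the networks (Apps. B and C).

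**Theorem 2.** *(a) For $0\le\gamma\le1$ and every stable $g$, the limiting law of $C^\infty$ is free regular, with $m(\{0\})=0$. Hence $C^\infty$ has an imitation.*

*(b) For $\gamma=1$, the same holds for $C^{\tau_c}$ at every $\tau_c\ge0$.*

*(c) For each $-1<\gamma<0$ there is $g_0(\gamma)>0$ such that $C^\infty$ has no imitation when $0<g<g_0(\gamma)$.*

The closest mathematical result we know is that of Morishita and Ueda [10]. They proved free infinite divisibility, a weaker property than (4), for powers at most $-1$ of a shifted semicircular variable. This covers $C^0$ and $C^\infty$ at $\gamma=1$. Like them and Hasebe [11], we proceed by global analytic inversion. We know of no earlier result for $\gamma<1$, which includes the standard HS law, or for $0<\tau_c<\infty$.

The imitations are concrete. In cases (a) and (b), let $f(\omega)$ be the even function, nonincreasing in $|\omega|$, whose level set $\{f>x\}$ has length $2\pi\int_{y>x}m(dy)/y$. It is bounded and satisfies

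$$\kappa_n=\int_{-\infty}^{\infty} f(\omega)^n\,\frac{d\omega}{2\pi},\qquad n\ge1.\tag{6}$$

These identities determine $f$ up to rearrangement. For $\gamma=0$ its graph is

$$\frac1f=\frac{\xi^2(\xi+g^2)(1-g^2-\xi)}{g^2},\qquad
|\omega|=\operatorname{Im}\!\left[\frac{2\xi^2-(3-2g^2)\xi}{g^2}+\log(\xi+g^2)\right],\tag{7}$$

where $\xi$ runs over the arc in the open first quadrant on which the first expression is positive. At high frequency $f\sim4/(g\omega)^2$, as for a leaky unit driven by white noise. Setting $g=1$ in (7) gives $f\sim(3\sqrt3/(4|\omega|))^{3/2}$ at low frequency.

The same function gives three imitations (App. D).

(i) *Stationary units.* Take independent stationary Gaussian processes with power spectrum $f$, and record them for a time $N$. Their sample correlations imitate the network. For $\gamma=0$ they are the uncoupled units of [6], driven by inputs with the bounded spectrum $(1+\omega^2)f(\omega)$. There is also a discrete-time version. At any fixed ratio $r=N/T$, it matches the network's sample covariance from $T$ independent draws, using the same number of samples.

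(ii) *Units that pass the time-shift control.* Take $x_i(t)=\sqrt{Tf(\pi t/N)/N}\,z_{it}$ for $t=1,\dots,T$, with independent standard Gaussians $z_{it}$ and $T/N\to\infty$. These independent units imitate the network. After independent uniform circular shifts, their correlation matrix tends to $I$ in the sense of (3). For $\gamma=0$, the inferred coupling is thus any prescribed $g\in(0,1)$ before shifting and zero afterwards. Common amplitude modulation is known to broaden spectra [12]; here it yields the HS law itself.

(iii) *Random feedforward input.* Take $x(t)=N^{-1/2}\sum_k\sqrt{f(\pi k/N)}\,z_kh_k(t)$, with independent unit-variance Gaussian latent signals $h_k$. The loadings $z_k$ are random, and only the latent variances are chosen. The true covariance now imitates the network, so longer recordings do not remove the agreement.

Phase information does separate the two explanations. The network's cross-spectrum is proportional to

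$$C(\omega)=(A+i\omega)^{-1}(A^T-i\omega)^{-1}.$$

Its standardized form, the coherency $K(\omega)$, is unchanged when all units pass through the same linear filter. For conditionally independent, identically distributed units, the estimated coherency is again a null model: $v_i$ is the normalized list of windowed Fourier coefficients of unit $i$. Define

$$J(K)=\frac1N\sum_{i\ne j}\big[(\operatorname{Re}K_{ij})^2-(\operatorname{Im}K_{ij})^2\big].\tag{8}$$

**Theorem 3.** *Every null model satisfies, for all $N\ge2$ and $t>0$,*

$$\mathbb P\big(J(\hat K)\le-t\big)\le\frac3t\,\big(\mathbb E|\hat K_{12}|^4\big)^{1/2}.\tag{9}$$

*For the network, the large-$N$ limit of $J(K(\omega))$ is $-2g^2(1-\gamma)\omega^{-2}+O(\omega^{-3})$. For $\gamma=0$ it equals*

$$\frac{g^2(2-g^2-2\omega^2)}{|(1+i\omega)^2-g^2|^2}.\tag{10}$$

*For every $\gamma\in(-1,1]$ and stable $g$, the matrix $C(\omega)$ has no imitation at any sufficiently large fixed $\omega$. For $\gamma=0$, it suffices that $\omega^2>1-g^2/2$.*

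The proof is in App. E. Imaginary coherency is already used to exclude instantaneous mixing [13]. The comparison in (8) also excludes independently drawn delays and filters. The four-point function behind (10) is familiar from [14].

These results have limits. Equation (3) does not control single extreme eigenvalues or $O(1/N)$ fluctuations of spectral averages. We have not classified stronger couplings at $\gamma<0$, nor finite-$\tau_c$ covariances at $\gamma<1$; see [15] for the near-critical equal-time spectrum. Theorem 3 uses frequencies of the order of the units' relaxation rate or higher, which fMRI may not resolve. Finally, example (ii) concentrates its variance on a small fraction of the samples, so it does not suggest that the pooled result of [6] is an artifact. It shows that a perfect spectral fit and a successful shift control do not establish interactions without a further assumption, such as stationarity.

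## End Matter

### Appendix A: Which covariance ensembles can be imitated

Suppose a Hermitian matrix $M$ has bounded norm and a law invariant under real orthogonal conjugation. Each $M_{ii}$ is then distributed as a quadratic form in a uniform unit vector. Concentration on the sphere gives

$$\max_i|M_{ii}-N^{-1}\operatorname{tr}M|\to0.\tag{A1}$$

Rescale $C$ so that $\mu$ has mean one. By (A1), we may replace $K$ by $C$ in (3).

*Sufficiency.* Choose uniformly bounded weights with $N^{-1}\sum_ka_k\delta_{a_k}\to m$ weakly. The compound Wishart theorem [7,9] says that the spectral moments of (5) converge to those of the law with free cumulants $\lim N^{-1}\sum_ka_k^n$. The number of weights plays no role, since each term of the Wick expansion is a product of these bounded sums and a nonpositive power of $N$. By (4), the limiting law is $\mu$.

Both $C$ and $\hat C$ are orthogonally invariant. We can therefore give them the same Haar eigenbasis, with eigenvalues in increasing order. Then $N^{-1}\|C-\hat C\|_F^2$ is the squared Wasserstein distance between their spectral laws, which tends to zero.

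The matrix $\hat C$ is the Gram matrix of the independent vectors $(\sqrt{a_k/N}\,z_{ik})_k$. Their norms tend to one uniformly, by Bernstein's inequality. Normalizing them gives an imitation.

*Necessity.* Let $\hat K$ be an imitation. We use the leave-one-out method for sample covariances [16]. The concentration of quadratic forms, which is usually assumed, follows here from (3).

Fix $t>0$ and set

$$y=\int\frac{\mu(d\lambda)}{\lambda+t},\qquad Q=\Big(t+\sum_iv_iv_i^*\Big)^{-1},\qquad Q_1=\Big(t+\sum_{i>1}v_iv_i^*\Big)^{-1}.$$

Put $q=v_1^*Q_1v_1\in[0,1/t]$. The Schur complement formula gives $[(\hat K+t)^{-1}]_{11}=1/(t(1+q))$. Also,

$$\|(\hat K+t)^{-1}-(C+t)^{-1}\|_F\le t^{-2}\|\hat K-C\|_F.$$

Apply (A1) to $(C+t)^{-1}$ and use the exchangeability of the $v_i$. It follows that $q\to q_*$ in $L^1$, where $t(1+q_*)y=1$. For large $t$, the definition of $R$ gives $R(-y)=1/y-t=tq_*$.

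Write $\mathbb E'$ for expectation given the common variables, and set

$$\Sigma=\mathbb E'v_1v_1^*,\qquad M=\Big(t+\frac{N\Sigma}{1+q_*}\Big)^{-1}\Sigma.$$

Then $\operatorname{tr}\Sigma=1$ and $\|M\|\le(1+q_*)/N$. Multiply $I=tQ+Q\sum_iv_iv_i^*$ by $M$ and use $Qv_1=Q_1v_1/(1+q)$. This gives

$$\operatorname{tr}M=t\,\mathbb E'\operatorname{tr}(QM)+\mathbb E'\frac{N\,v_1^*MQ_1v_1}{1+q}.$$

Replacing $Q$ by $Q_1$ costs $O(1/N)$, because their difference has rank one and norm at most $1/t$. The numerator of the last term is bounded, so replacing $q$ by $q_*$ costs $O(\mathbb E'|q-q_*|)$. Conditional independence of $v_1$ and $Q_1$ now gives

$$\operatorname{tr}M=\mathbb E'\operatorname{tr}(Q_1\Sigma)+o(1)=\mathbb E'q+o(1)=q_*+o(1).$$

Let $p_j$ be the eigenvalues of $\Sigma$, and let $m_N=\sum_jp_j\delta_{Np_j}$. Multiplying by $t$, we obtain

$$R(-y)=\int\frac{m_N(dx)}{1+yx}+o(1).$$

Choose a subsequence and realizations along which the error vanishes for all large rational $t$. A vague limit $m$ of the $m_N$ then satisfies (4) for small $u<0$. By monotone convergence, its moments are the Taylor coefficients of $R$ at zero. These grow at most geometrically, so $m$ has compact support. ∎

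### Appendix B: The R-transform of the network spectra

Schultz [17] proved that norms of polynomials in independent real symmetric and antisymmetric Gaussian matrices converge almost surely to those of their free limits. The limit of $W$ is $c=\ell(e)+\ell(e')^*$. Here $\ell$ denotes creation on the full Fock space, and $e,e'$ are unit vectors with inner product $\gamma$. The identity

$$1-tc+\gamma t^2=(1-t\,\ell(e')^*)(1-t\,\ell(e)),\qquad |t|<1,$$

shows that the spectrum of $c$ lies in the ellipse with semiaxes $1\pm\gamma$. Hence $\|(A+i\omega)^{-1}\|$ stays bounded for stable $g$ and fixed real $\omega$. The matrices (2) thus satisfy the hypotheses of Theorem 1.

Write $\varphi$ for the limiting normalized trace, and put $s(w)=\varphi[(C^{-1}-w)^{-1}]$. Since $G(1/w)=w(1+ws)$, the $R$-transform is parametrized by

$$S=\frac1s+w,\qquad\psi=ws,\qquad u=S\psi,\qquad R(u)=\frac1S.\tag{B1}$$

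For $C^\infty$, consider the resolvent of $\left(\begin{smallmatrix}0&A\\A^T&0\end{smallmatrix}\right)$ at $i\epsilon$. Its normalized block traces converge to the solution of the operator-valued semicircle equation [18],

$$\begin{pmatrix}iv&\beta\\\beta&iv\end{pmatrix}^{-1}
=\begin{pmatrix}-i\epsilon&1\\1&-i\epsilon\end{pmatrix}-g^2\begin{pmatrix}iv&\gamma\beta\\\gamma\beta&iv\end{pmatrix},$$

where $v=\epsilon\,s(-\epsilon^2)$ and $\beta$ is real. With $q=g^2(v^2+\beta^2)$ and $w=-\epsilon^2$, this reads

$$s=\frac{q}{g^2(1-q)},\qquad\beta=\frac{q}{g^2(1+\gamma q)},\qquad w=(1-q)^2\left[\frac1{(1+\gamma q)^2}-\frac{g^2}q\right].$$

Set $h=g^2(1+\gamma)$ and

$$\xi=\frac1{1+hs}=\frac{1-q}{1+\gamma q}.$$

Then $w=\xi^2-(1-q)/s$ and $1-q=(1+\gamma)\xi/(1+\gamma\xi)$. Substituting in (B1) gives

$$S=\xi^2+\frac{h\xi}{1+\gamma\xi},\qquad -h\psi=\xi\,b(\xi),\qquad b(\xi)=\xi-1+\frac{h(1+\gamma)}{1+\gamma\xi}.\tag{B2}$$

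The point $w=0$ corresponds to a zero $\xi_0\in(0,1)$ of $b$. Stability is the condition $h(1+\gamma)<1$.

Now let $\gamma=1$ and $0<\tau_c<\infty$. The inverse of $C^{\tau_c}$ is proportional to $(I-g'W)^2-d$, where $g'=2\tau_cg/(1+2\tau_c)$ and $d=(1+2\tau_c)^{-2}$. We use the preceding formulas with $h=2g'^2$, and replace $w$ by $w-d$ in (B1).

Here $w=\xi^2-2h\xi^2/(1-\xi^2)$. As a function of $\xi^2\in(0,1)$, this is strictly concave, starts at zero and tends to $-\infty$. Since $s'(d)>0$, the relevant solution $\xi_0$ of $w=d$ has $dw/d\xi<0$. It is therefore the larger of two solutions $0<p<\xi_0<1$. We obtain

$$S=\xi^2+\frac{h\xi}{1+\xi}-d,\qquad -h\psi=\frac{\xi^2-p^2}{\xi(1+\xi)}\,(\xi^2-\xi_0^2).\tag{B3}$$

For $\tau_c=0$, the semicircle equation $1/s=1-w-g^2s$ gives

$$S=\xi,\qquad -g^2\psi=\xi^2-\xi+g^2=(\xi-p)(\xi-\xi_0),\tag{B4}$$

where $\xi_0=(1+\sqrt{1-4g^2})/2$ and $p=1-\xi_0$. In all three cases $S(\xi_0)=1/\kappa_1>0$.

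### Appendix C: Free regularity and the sign of the reciprocity

Let $\mathcal Q$ be the open first quadrant, and let $\mathbb C^\pm$ be the upper and lower half-planes.

**Lemma.** *Let $F_1,F_2,S$ be real rational functions, and let $u=-c_0F_1F_2S$ with $c_0>0$. Suppose that $R(u(\xi))=1/S(\xi)$ near a point $\xi_0>0$, and that:*

1. *Each of the three functions maps $\mathcal Q$ into $\mathbb C^+$.*
2. *None has a pole on $(0,\infty)$. Also $F_2(\xi_0)=0$, $F_1(\xi_0)>0$ and $S(\xi_0)>0$.*
3. *The sum $\Theta=\arg F_1+\arg F_2+\arg S$, with each argument in $(0,\pi)$, has lower limit at least $\pi$ at every point of $i[0,\infty)$.*
4. *At infinity, $S\to\infty$ and $F_1F_2S\sim\xi^n$, with $n=3$ or $4$.*

*Then (4) holds with $m(\{0\})=0$.*

*Proof.* By conditions 1 and 2, the three functions have strictly positive derivatives on $(0,\infty)$. Thus $u$ maps $[\xi_0,\infty)$ onto $(-\infty,0]$ with $u'<0$.

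The open set $\Omega=\{\xi\in\mathcal Q:\Theta<\pi\}$ is nonempty, and $u$ maps it into $\mathbb C^-$. We claim that this map is proper. Consider a sequence leaving every compact subset of $\Omega$. Along a subsequence, it tends either to infinity, where $|u|\to\infty$, or to a finite boundary point. At a positive real or interior boundary point, $u$ is real. At a point of $i[0,\infty)$, condition 3 forces $\Theta\to\pi$. In no case does $u$ converge to a point of $\mathbb C^-$.

A proper holomorphic map takes every value the same number of times, counted with multiplicity. We count the preimages of $-iy$ as $y\to\infty$. They have $\Theta=\pi/2$, so they stay away from every point of $i[0,\infty)$. Since $u$ is finite elsewhere in $\overline{\mathcal Q}$, they tend to infinity. By condition 4, the large roots of $u=-iy$ are simple, with arguments tending to $(\pi/2+2\pi j)/n$. Exactly one of them lies in $\mathcal Q$. Hence $u:\Omega\to\mathbb C^-$ is a bijection.

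Near a point of $[\xi_0,\infty)$, the local inverse of $u$ sends a lower half-disc into $\mathcal Q$. There $\Theta<2\pi$ and $-u\in\mathbb C^+$, so $\Theta<\pi$. The local and global inverses therefore agree. By reflection, $1/S(\xi(u))$ continues $R$ to $\mathbb C\setminus[\delta,\infty)$ for some $\delta>0$.

This continuation preserves each half-plane, is positive on $(-\infty,\delta)$, and vanishes at $-\infty$. By the Stieltjes representation theorem [19], such a function equals $\int_{[\delta,\infty)}\varrho(dy)/(y-u)$ for some measure $\varrho\ge0$. Substituting $x=1/y$ gives (4). ∎

*Proof of Theorem 2(a).* In (B2), take $F_1=\xi$ and $F_2=b$. For $0\le\gamma\le1$ and $\xi\in\mathcal Q$,

$$\operatorname{Im}b=\operatorname{Im}\xi\left(1-\frac{\gamma h(1+\gamma)}{|1+\gamma\xi|^2}\right)>0,$$

and both terms of $S$ lie in $\mathbb C^+$. At $\xi=ir$ with $r>0$, we have $\arg F_1=\pi/2$ and

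$$\operatorname{Re}b=-1+\frac{h(1+\gamma)}{1+\gamma^2r^2}<0.$$

Also $b(0)<0$. This proves conditions 1 and 3. Conditions 2 and 4 are immediate.

*Proof of (b).* In (B3), take $F_1=(\xi^2-p^2)/(\xi(1+\xi))$ and $F_2=\xi^2-\xi_0^2$. On $\mathcal Q$,

$$\pi>\arg(\xi^2-p^2)>2\arg\xi>\arg\xi+\arg(1+\xi)>0,$$

so $F_1\in\mathbb C^+$. The same is clear for $F_2$ and $S$. Condition 3 holds because $F_2$ is negative on $i[0,\infty)$.

In (B4), take $F_1=\xi-p$ and $F_2=\xi-\xi_0$. Both have negative real part on $i[0,\infty)$, which gives condition 3. In both cases the remaining conditions are immediate.

*Proof of (c).* Let $-1<\gamma<0$, and suppose that (4) holds along a sequence $g\to0$. Put $\xi_p=1/|\gamma|$ and $P=h\xi/(1+\gamma\xi)$. By (B2),

$$U:=hu=-\big[\xi(\xi-1)+(1+\gamma)P\big](\xi^2+P),\qquad R=\frac1{\xi^2+P}.\tag{C1}$$

Since $b$ increases on $[\xi_0,\xi_p)$, we have $U\le0$ there. By analyticity of (4), the identity (C1) holds on that whole interval.

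As $g\to0$, both $\xi_0$ and the total mass $\kappa_1$ tend to one. The functions $R(U/h)$ are thus locally uniformly bounded on $\mathbb C\setminus[0,\infty)$. A subsequence converges locally uniformly to an analytic function $R_0$.

First fix $\xi\in(1,\xi_p)$. Then $P\to0$, so $R_0(-\xi^3(\xi-1))=\xi^{-2}$. This identity continues analytically to all $\xi>1$. It follows that

$$|U|\,R_0(U)^2\to1\qquad(U\to-\infty).$$

Next fix $P>0$, so that $\xi\to\xi_p$. Since $\xi_p(\xi_p-1)=(1+\gamma)\xi_p^2$, equation (C1) gives $R_0(-(1+\gamma)Y^2)=1/Y$ for every $Y=\xi_p^2+P$. Hence $|U|R_0(U)^2=1+\gamma$ for all large negative $U$. This contradicts the previous limit. Theorem 1 completes the proof. ∎

### Appendix D: The imitating processes

*Equation (7).* Let $\nu(dx)=m(dx)/x$ and

$$\Phi(u)=\int_0^uR=-\int\log(1-ux)\,\nu(dx).$$

Then $-\operatorname{Im}\Phi(1/x-i0)=\pi\nu(x,\infty)$, which is the frequency at which $f$ crosses the level $x$. For $\gamma=0$, equation (B2) gives

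$$R\,du=d\psi+\psi\,\frac{dS}S=\left[\frac{3-2g^2-4\xi}{g^2}-\frac1{\xi+g^2}\right]d\xi.$$

Integrate from $\xi_0$ to the boundary arc $\Theta=\pi$, where $u=1/f$. This yields (7). Since $\Theta<5\pi/2$ on $\mathcal Q$, that arc is the only part of $\mathcal Q$ where $u>0$.

As $u\to\infty$, the arc has direction $e^{i\pi/4}$. There $1/f\sim|\xi|^4/g^2$ and $|\omega|\sim2|\xi|^2/g^2$. At $g=1$, the arc leaves zero in direction $e^{i\pi/3}$. There $1/f\sim|\xi|^3$ and $|\omega|\sim3\sqrt3\,|\xi|^2/4$. These relations give the two stated asymptotics.

*Example (i).* The Karhunen–Loève expansion puts $N^{-1}\int_0^Nx_ix_j\,dt$ in the form (5). The weights $a_k\le\sup f$ are the eigenvalues of the covariance operator on $[0,N]$. Szegő's theorem for bounded integrable spectra [20] states that $N^{-1}\sum_ka_k^n\to\int f^n\,d\omega/2\pi$. Equation (6) and App. A now apply.

For the discrete version, regard $S$ in (B1) as a function of $\psi$. This is Voiculescu's $S$-transform [9]. The network's sample covariance has limiting transform $S_\mu(\psi)/(1+r\psi)$.

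By (4) and App. A, there is a compactly supported law $\sigma$ on $[0,\infty)$ with $R_\sigma(u)=R_\mu(u/r)$. Equivalently, $S_\sigma(r\psi)=S_\mu(\psi)$. Take independent stationary Gaussian sequences whose spectral density, at a uniform frequency in $[-\pi,\pi]$, has law $\sigma$. By Szegő's theorem, their sample covariance has limiting free cumulants $r^{n-1}\int x^n\,d\sigma$. Thus

$$r\psi=\int\frac{rux}{1-rux}\,\sigma(dx),\qquad\text{so}\qquad S(\psi)=\frac u\psi=\frac{S_\sigma(r\psi)}{1+r\psi}.$$

The two limiting laws agree, and the coupling of App. A applies.

*Examples (ii) and (iii).* Both matrices have the form (5) with $a_k=f(\pi k/N)$. Since $f$ is monotone on $[0,\infty)$, the sums $N^{-1}\sum_ka_k^n$ converge to (6). In (ii), the shifts leave the diagonal unchanged. Each shifted off-diagonal covariance has mean square

$$\frac{(\sum_ta_t)^2}{N^2T}=O(1/T).$$

The off-diagonal contribution to the distance (3) from $I$ is therefore $O(N/T)$, which tends to zero.

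### Appendix E: Cross-spectra

*The bound (9).* Condition on the common variables. Put $\phi_i=v_i\otimes v_i$, and use the real inner product $(\cdot,\cdot)=\operatorname{Re}\langle\cdot,\cdot\rangle$. Then

$$J=\frac1N\sum_{i\ne j}(\phi_i,\phi_j),\qquad\bar J:=\mathbb E'J=(N-1)\|\bar\phi\|^2\ge0,$$

where $\bar\phi=\mathbb E'\phi_1$. Let $\varepsilon^2=\mathbb E'(\phi_1,\phi_2)^2\le\mathbb E'|\hat K_{12}|^4$. The second-moment operator of $\phi_1$ has Hilbert–Schmidt norm $\varepsilon$, so $\mathbb E'(\phi_1,\bar\phi)^2\le\varepsilon\|\bar\phi\|^2$.

Only pairs of terms that share one or two indices contribute to the variance of $J$. Counting them gives $\operatorname{Var}'J\le2\varepsilon^2+4\varepsilon\bar J$. By Chebyshev's inequality,

$$\mathbb P'(J\le-t)\le\frac{2\varepsilon^2+4\varepsilon\bar J}{(\bar J+t)^2}\le\frac{2\varepsilon^2}{t^2}+\frac\varepsilon t.$$

A probability is at most one, so it is also at most $3\varepsilon/t$. Averaging over the common variables and applying Jensen's inequality proves (9).

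*The network.* By (A1) and $C(\omega)^T=C(-\omega)$,

$$J(K(\omega))\to\frac{\varphi[C(\omega)C(-\omega)]}{\varphi[C(\omega)]^2}-1.$$

In operator norm, $\omega^2C(\omega)=I+i(A-A^T)/\omega+O(\omega^{-2})$. Also $\varphi[(A-A^T)^2]=-2g^2(1-\gamma)$. Together these give the stated expansion.

For $\gamma=0$, put $a=g/(1+i\omega)$ and expand the four resolvents in the circular element $c$. A noncrossing pairing of $c^kc^{*l}c^mc^{*n}$ is specified by the numbers of arcs between cyclically adjacent blocks. The four types of arc have weights $|a|^2$, $\bar a^2$, $|a|^2$ and $a^2$. Summing the four geometric series gives $J\to|1-a^2|^{-2}-1$, which is (10).

*Absence of imitations.* Suppose $\hat K$ imitates $C(\omega)$. By (3) and the Cauchy–Schwarz inequality, $J(\hat K)-J(K(\omega))\to0$. Moreover, $N^{-2}\|\hat K\|_F^2$ is at most one and tends to zero. Exchangeability then gives $\mathbb E|\hat K_{12}|^4\le\mathbb E|\hat K_{12}|^2\to0$. By (9), the limit of $J$ cannot be negative. This settles the case $\gamma<1$.

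For $\gamma=1$, the matrix $C(\omega)$ is real, and $\omega^2C(\omega)=I-A^2/\omega^2+O(\omega^{-4})$. The element $c$ is now semicircular, and $A^2-\varphi(A^2)$ converges to $-2gc+g^2(c^2-1)$. The latter has third moment $12g^4+g^6$. Hence the limiting law of $\omega^2C(\omega)$ has

$$\kappa_3=-(12g^4+g^6)\,\omega^{-6}+O(\omega^{-8}),$$

which is negative for large $\omega$. Equation (4) would require $\kappa_3=\int x^2\,dm\ge0$, so Theorem 1 excludes an imitation. ∎

---

[1] Y. Hu and H. Sompolinsky, PLoS Comput. Biol. **18**, e1010327 (2022).

[2] D. Dahmen, S. Grün, M. Diesmann, and M. Helias, Proc. Natl. Acad. Sci. USA **116**, 13051 (2019).

[3] G. B. Morales, S. di Santo, and M. A. Muñoz, Proc. Natl. Acad. Sci. USA **120**, e2208998120 (2023).

[4] M. C. Morrell, A. J. Sederberg, and I. Nemenman, Phys. Rev. Lett. **126**, 118302 (2021).

[5] B. Liu, E. Abdelaleem, and A. Sederberg, arXiv:2612.23510.

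[6] R. Calvo, C. Martorell, A. Roig, and M. A. Muñoz, arXiv:2506.03640.

[7] Z. Burda, J. Jurkiewicz, and B. Wacław, Phys. Rev. E **71**, 026111 (2005).

[8] O. Arizmendi, T. Hasebe, and N. Sakuma, *On the law of free subordinators*, arXiv:1201.0311.

[9] A. Nica and R. Speicher, *Lectures on the Combinatorics of Free Probability* (Cambridge, 2006); J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017).

[10] J. Morishita and Y. Ueda, arXiv:1806.07738.

[11] T. Hasebe, arXiv:1509.08614.

[12] G. Biroli, J.-P. Bouchaud, and M. Potters, Acta Phys. Pol. B **38**, 4009 (2007).

[13] G. Nolte *et al.*, Clin. Neurophysiol. **115**, 2292 (2004).

[14] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, Phys. Rev. Lett. **131**, 118401 (2023).

[15] P. Feng, arXiv:2610.34920.

[16] Z. Bai and W. Zhou, Statist. Sinica **18**, 425 (2008).

[17] H. Schultz, Probab. Theory Relat. Fields **131**, 261 (2005).

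[18] J. W. Helton, R. Rashidi Far, and R. Speicher, Int. Math. Res. Not. **2007**, rnm086.

[19] R. L. Schilling, R. Song, and Z. Vondraček, *Bernstein Functions*, 2nd ed. (De Gruyter, 2012), Ch. 7.

[20] U. Grenander and G. Szegő, *Toeplitz Forms and Their Applications* (University of California Press, 1958).
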